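# Stable bumps in deterministic theta neuron networks do not diffuse up to times $N^{1/3-\delta}$, and their edges fire at rate $N^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-size fluctuations in a ring of $N$ deterministic pulse-coupled theta neurons whose coupling function is an even trigonometric polynomial. The initial phases are drawn independently from a nondegenerate, linearly stable mean field state, which may contain both active and silent neurons. For times up to $N^{1/3-\delta}$, we prove that the synaptic drive is asymptotically Gaussian with the covariance of linear response theory, including at the edges of the active region. Two further results hold over the same times when the input is uniform and translation is the only zero mode. The bump does not diffuse at order $1/N$: it settles about a single random position at distance of order $N^{-1/2}$. In a layer of width $N^{-1/2}$ at each edge, the firing rates are of order $N^{-1/4}$ and obey an explicit non-Gaussian law. We verify all the hypotheses for bumps of the cosine ring model with small input and zero or weak global inhibition.

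## I. INTRODUCTION

A localized bump of activity on a ring of neurons is a standard model of orientation tuning and working memory [1, 2]. The bump stores information in its position, so a basic finite-size question is how that position moves. Noise makes it diffuse, and stochastic spiking gives a diffusion constant of order $1/N$ [3, 4]. For Hawkes processes this is a theorem [5], as is a central limit theorem on bounded time intervals [6].

Much less is known for deterministic neurons. Chow and Coombes [7] found a regime of the lighthouse model in which the diffusion constant is proportional to the lattice spacing. Qiu and Chow [8], extending [9], used a formal path integral to compute the order $1/N$ covariance in a spatial network of theta neurons. Their simulations departed from it first at the edges of a bump. They attributed this to nonperturbative motion of the edge and suggested that renormalization might be needed. Klinshov and Kirillov [10] later obtained, heuristically, a shot noise spectrum for globally coupled networks that vanishes at zero frequency. Pikovsky, Bagnoli and Iubini [11] observed numerically that the collective phase of periodic oscillators diffuses at a rate of about $N^{-2}$ or less. The rigorous fluctuation theory of deterministic particles with smooth forces, e.g. [12, 13], does not cover pulses or thresholds.

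Here we treat the network and the initial ensemble of Ref. [8] rigorously. We assume trigonometric polynomial coupling and a nondegenerate, linearly stable stationary state, and consider times up to $N^{1/3-\delta}$. We first show that the drive follows linear response theory everywhere (Theorems 1 and 2). We then take a uniform input, with translation as the only zero mode, and show that the bump shifts once and does not diffuse (Theorem 3). In the same setting we find the limit law of the firing rates at the edge (Theorem 4). Edge neurons spike at intervals of order $N^{1/4}$, so this last result requires controlling the network past the time at which their response becomes nonlinear.

The proof starts from an exact formula for the spike counts at finite $N$. It is a form of the Möbius structure behind the Watanabe–Strogatz and Ott–Antonsen reductions [14–17]. We bypass the edge by deforming space into the complex plane, in the spirit of complex scaling [18] and of the contour shifts in [15, 17]. The remaining randomness is controlled by chaining [19].

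## II. COUPLED NEURON MODEL

Place $N$ neurons at $z_j=j/N$ on $\mathbb T=\mathbb R/\mathbb Z$. Let $w$ be a nonzero real even trigonometric polynomial, let $I$ be real analytic on $\mathbb T$, and let $\beta>0$. With $w_z=w(\cdot-z)$, the network is

$$\dot\theta_j=1-\cos\theta_j+[I(z_j)+u(z_j,t)](1+\cos\theta_j),\tag{2.1}$$

$$\partial_tu=-\beta u+\frac\beta N\sum_{j=1}^Nw_{z_j}\dot n_j .\tag{2.2}$$

Here $n_j(t)$ counts the spikes, or passages of $\theta_j$ through $\pi$, in $(0,t]$. The drive $u$ is right continuous in time and takes values in the real span $\mathcal H$ of the $w_z$. We give $\mathcal H$ the supremum norm $\|\cdot\|$. Since $\mathcal H$ is finite dimensional, this norm also controls derivatives and values on any fixed complex strip.

For an input $q(t)$, the voltage $V=\tan(\theta/2)$ obeys $\dot V=V^2+q$. Thus $V=-\dot y/y$ with $\ddot y+qy=0$, and the spikes are the zeros of $y$. We use three standard facts from Sturm separation and comparison.

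- **(S1)** For a given input, the counts from two initial conditions differ by at most one.
- **(S2)** The count does not decrease if $V(0)$ or the right side of the voltage equation is increased.
- **(S3)** For $\dot V=cV^2+q$ with constants $c>0$ and $q$, the count differs from $t\sqrt{cq_+}/\pi$ by at most one.

We write $f\lesssim g$ for $f\le Cg$ with $C$ independent of $N$. By (2.2), $\|u(t)\|\lesssim1+\max_jn_j(t)$. Combining this with (S2) and (S3) gives

$$\|u(t)\|+\max_jn_j(t)\lesssim1+t^2,\tag{2.3}$$

so solutions exist for all time.

## III. MEAN FIELD THEORY

A stationary mean field drive is a solution of

$$a=\frac1\pi\int_{\mathcal A}w_z\,k(z)\,dz,\qquad E=I+a,\quad \mathcal A=\{E>0\},\quad k=\sqrt E .\tag{3.1}$$

Outside the active set $\mathcal A$ we put $k=i\sqrt{|E|}$. We write $k_j=k(z_j)$.

As in [8], we take $u(\cdot,0)=a$ and draw the phases from the stationary density. With $U_j$ independent and uniform on $(0,1)$, this means

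$$V_j(0)=-k_j\cot\pi U_j\quad(z_j\in\mathcal A),\qquad V_j(0)=-|k_j|\quad(z_j\notin\mathcal A).\tag{3.2}$$

There is no other randomness.

The linearized mean field equation has the characteristic matrix

$$D(\lambda)=1+\frac\lambda\beta-K(\lambda),\qquad K(\lambda)f=\frac1\pi\int_{\mathcal A}w_z\frac{2k}{\lambda^2+4k^2}f(z)\,dz,\tag{3.3}$$

acting on the complexification of $\mathcal H$. We assume the following throughout.

- **(A1) Nondegeneracy.** The set $\mathcal A$ is nonempty. The zeros of $E$, called *edges*, are simple, and the critical points of $E$ in $\mathcal A$ are nondegenerate.
- **(A2) Linear stability.** The matrix $H(\lambda)=\lambda D(\lambda)^{-1}$ exists and is bounded on $\operatorname{Re}\lambda>0$.

Condition (A2) allows a zero mode. If $I$ is constant, differentiating (3.1) gives $K(0)a'=a'$. For Theorems 3 and 4 we also assume:

- **(A3) Translation mode.** The input $I$ is constant, and $a'$ spans the kernel of $D(0)$.

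For a large class of couplings, (A2) follows from the static stability criterion of the associated rate model.

**Proposition 1.** *Assume (A1). If all Fourier coefficients of $w$ are nonnegative and $K(0)$ has no eigenvalue larger than one, then (A2) holds for every $\beta>0$.*

*Proof.* Use the inner product $\langle f,g\rangle=\sum_{\hat w_m>0}\hat f_m\overline{\hat g_m}/\hat w_m$. It satisfies $\langle w_z,g\rangle=\overline{g(z)}$, so $K(0)$ is self-adjoint and

$$\frac{\langle D(\lambda)f,f\rangle}\lambda=\frac{\langle f,f\rangle}\beta+\frac{\langle(1-K(0))f,f\rangle}\lambda+\int_{\mathcal A}\frac{\lambda}{\lambda^2+4k^2}\frac{|f|^2}{2\pi k}\,dz .$$

The last two terms have nonnegative real part when $\operatorname{Re}\lambda>0$. Hence $D(\lambda)/\lambda$ has an inverse of norm at most $\beta$. ∎

For example, the ring model $w=J\cos2\pi z$ with $J>0$ and $I=0$ has the bump

$$a=A\cos2\pi z,\qquad \sqrt A=\frac J\pi\int_{-1/4}^{1/4}\cos^{3/2}(2\pi z)\,dz .\tag{3.4}$$

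Here $K(0)$ has eigenvalue $1/2$ on the cosine and $1$ on the sine, so (A1)–(A3) hold for all $J,\beta>0$. By the implicit function theorem, the bump persists for small $|I|$, with the cosine eigenvalue still below one. This includes $I<0$, where the bump coexists with the silent state. The Appendix adds weak global inhibition.

## IV. BEYOND MEAN FIELD THEORY

Fix $0<\delta<1/12$ and set

$$T=N^{1/3-\delta},\qquad\varepsilon=N^{-1/2}\log N .$$

An estimate holds *with overwhelming probability* if, for every $p$, it fails with probability at most $N^{-p}$ for large $N$. Implicit constants may depend on $p$.

Define the rounding error and the free noise by

$$\xi_j(y)=\lfloor U_j+y\rfloor-y,\qquad\Xi(t)=\frac1N\sum_{z_j\in\mathcal A}w_{z_j}\,\xi_j(k_jt/\pi).\tag{4.1}$$

Each $\xi_j$ is centered, has period one, and is bounded by one. Let $*$ denote convolution on $[0,t]$. The linear response $v$ to a forcing $F$ solves

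$$\frac{v(t)}\beta+\int_0^tv\,ds-(\mathsf K*v)(t)=F(t),\qquad \mathsf K(t)f=\int_{\mathcal A}w_z\frac{1-\cos2kt}{2\pi k}f(z)\,dz .\tag{4.2}$$

Let $v^{\rm lin}$ be the solution for $F=\Xi$.

**Theorem 1.** *Assume (A1) and (A2). With overwhelming probability, for all $t\le T$,*

$$\|u(t)-a\|\le\varepsilon,\qquad\|u(t)-a-v^{\rm lin}(t)\|\le N^{-1/2-\delta/2}.$$

Subsections A–D prove this theorem, and Subsection E derives its consequences.

### A. Exact spike counts

Let $v:[0,T]\to\mathcal H$ be bounded and measurable, and give the neurons the input $E+v$. Define $\psi(z,t)$ and $M=-\dot\psi/\psi$ by

$$\ddot\psi+(E+v)\psi=0,\qquad\psi(0)=1,\quad\dot\psi(0)=-ik .\tag{4.3}$$

On $\mathcal A$, the Wronskian gives $-\operatorname{Im}(\dot\psi\bar\psi)=k>0$. Thus $\psi\ne0$ and $\operatorname{Im}M>0$, and we set

$$\Theta(z,t)=\frac1\pi\int_0^t\operatorname{Im}M\,ds .$$

This is the time integral of the Ott–Antonsen firing rate. Outside $\mathcal A$, $\psi$ is real, and we let $\Theta(z,t)$ be its number of zeros in $(0,t]$.

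**Lemma 1.** *For the initial data (3.2),*

$$n_j(t)=\Theta(z_j,t)+\mathbf 1_{\mathcal A}(z_j)\,\xi_j\big(\Theta(z_j,t)\big).\tag{4.4}$$

*Proof.* On $\mathcal A$ we have $\psi=|\psi|e^{-i\pi\Theta}$. The real solution

$$y=\operatorname{Im}(e^{i\pi U_j}\bar\psi)=|\psi|\sin\pi(U_j+\Theta)$$

has $-\dot y(0)/y(0)=V_j(0)$, and it has $\lfloor U_j+\Theta\rfloor$ zeros in $(0,t]$. Outside $\mathcal A$, take $y=\psi$. ∎

The identity is pathwise, so it remains true when $v$ depends on the $U_j$.

### B. Computation of the propagator

Fix a small $\eta_0>0$. Let $\Omega$ be the set of points

$$\zeta=z+i\eta E'(z),\qquad z\in\mathbb T,\quad0\le\eta\le\eta_0,$$

and let $\Gamma$ be the curve $\eta=\eta_0$. Taylor expansion gives

$$\operatorname{Im}E(\zeta)\ge\tfrac12\eta E'(z)^2 .\tag{4.5}$$

So $k$ extends continuously to $\Omega$, holomorphically in its interior, with values in the closed first quadrant. It vanishes only at the edges, which $\Gamma$ avoids.

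On $\Gamma$, $\operatorname{Im}k$ vanishes only at the critical points $z_c\in\mathcal A$. Near these, $\operatorname{Im}k\gtrsim(z-z_c)^2$ by (A1). Therefore

$$\inf_\Gamma|k|>0,\qquad\int_\Gamma T_\zeta\,|d\zeta|\lesssim T^{1/2},\qquad T_\zeta:=\min\big(T,1/\operatorname{Im}k(\zeta)\big).\tag{4.6}$$

**Lemma 2.** *There is a kernel $G$ with $\|G(t)\|\lesssim(1+t)^{-3/2}$ such that, for bounded measurable $F$, the solution of (4.2) is $v=\beta F+G*F$. The Laplace transform of $G$ is $H-\beta$. Both $D$ and $H$ continue holomorphically to $\lambda=0$.*

*Proof.* The Laplace transform of (4.2) is $\hat v=H\hat F$, so we continue $H$ to the left.

For real $\lambda>0$, the imaginary part of $(\lambda-2ik)^{-1}$ is $2k/(\lambda^2+4k^2)$ on $\mathcal A$ and zero elsewhere on $\mathbb T$. In a real basis of $\mathcal H$, Cauchy's theorem therefore gives

$$K(\lambda)=\frac{K_+(\lambda)-\overline{K_+(\bar\lambda)}}{2\pi i},\qquad K_+(\lambda)f=\int_\Gamma\frac{w_\zeta f(\zeta)}{\lambda-2ik(\zeta)}\,d\zeta .$$

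This continues $K$ across the imaginary axis, including the origin, except at the finitely many points $\pm2ik(z_c)$.

Near such a point, say $\mu=\lambda-2ik(z_c)\approx0$, choose an analytic coordinate $y$ with $2k=2k(z_c)\pm y^2$. Move the contour onto a short real interval $|y|\le b$, and do the same at any other critical point with the same value of $k$. The singular contributions have the form

$$\int_{-b}^b\frac{\phi(y^2)}{\mu\mp iy^2}\,dy$$

with $\phi$ holomorphic, because the odd part of the numerator integrates to zero. Subtracting $\phi(\mp i\mu)$ from the numerator leaves a holomorphic function of $\mu$. The subtracted term can be integrated over all of $\mathbb R$, again with a holomorphic error. Thus

$$K=K_1(\mu)+\mu^{-1/2}K_2(\mu)\tag{4.7}$$

with $K_1,K_2$ holomorphic. The value $K_2(0)$ is a linear combination of the numerators at the critical points.

It follows that $H$ is meromorphic in $\mu^{1/2}$ near these points, and meromorphic in $\lambda$ near the rest of the imaginary axis. Condition (A2) excludes poles on the axis. At infinity,

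$$H=\beta-\frac{\beta^2}{\lambda+\beta}+O(|\lambda|^{-3}).$$

We may therefore move the inversion contour to a line $\operatorname{Re}\lambda=-c<0$, together with horizontal cuts ending at the branch points. The jump across each cut is $O(|\mu|^{1/2})$, which gives the decay $t^{-3/2}$. ∎

We write $\Pi=H(0)=\beta+\int_0^\infty G\,dt$.

### C. Mean spike counts

Call a measurable $v$ *admissible* if $\|v(t)\|\le\varepsilon$ on $[0,T]$. All estimates in this subsection are deterministic, and uniform over admissible $v$ and $t\le T$. Put

$$\sigma=\varepsilon T,\qquad\omega=\varepsilon T^{3/2}=N^{-3\delta/2}\log N,\qquad k_0=C_0\sigma,$$

where $C_0$ is a large constant. For large $N$,

$$\sigma\le\omega\ll1,\qquad\sigma^2T=\omega^2,\qquad\varepsilon\le\sigma^2,\qquad\sigma T\ge\log N .$$

#### 1. Suprathreshold and subthreshold regimes

Let $\zeta\in\Omega$ with $|k|\ge k_0$. Since $\dot M=M^2+k^2+v$, the variable $\alpha=(M-ik)/(M+ik)$ satisfies

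$$\dot\alpha=2ik\alpha+\frac v{2ik}(1-\alpha)^2,\qquad\alpha(0)=0 .\tag{4.8}$$

As long as $|\alpha|\le1/2$, Duhamel's formula and $\operatorname{Im}k\ge0$ give

$$|\alpha|\le C\varepsilon T_\zeta/|k|\le C\sigma/|k| .\tag{4.9}$$

This is at most $1/4$ for large $C_0$. Hence (4.9) holds on all of $[0,T]$, $M$ stays finite, and $\psi\ne0$.

Define $L=\int_0^tM\,ds=-\log\psi$. Integrating $M=ik+2ik\alpha/(1-\alpha)$ with the help of (4.8) gives

$$L=ikt-\frac1{2ik}\int_0^tv\,ds+\varrho,\qquad\varrho=-\log(1-\alpha)+\frac1{2ik}\int_0^tv\alpha\,ds .\tag{4.10}$$

#### 2. Threshold regime

For $|k|<k_0$ this expansion is unavailable. The spatial integral of the counts can nevertheless be linearized.

**Lemma 3.** *We have*

$$\int_{\mathbb T}w_z\Theta(z,t)\,dz=at+(\mathsf K*v)(t)+O(\varepsilon\omega).$$

*Proof.* A nonreal $\zeta\in\Omega$ with $|k|<k_0$ lies near an edge, where $|E'|\gtrsim1$. There $|\operatorname{Im}v(\zeta)|\lesssim\varepsilon\eta$, so (4.5) gives $\operatorname{Im}(E+v)>0$. By (4.3),

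$$-\operatorname{Im}(\dot\psi\bar\psi)=\operatorname{Re}k+\int_0^t\operatorname{Im}(E+v)\,|\psi|^2ds>0\qquad(t>0).$$

Thus $\psi\neq0$ and $\arg\psi$ decreases in time. Together with the previous regime, this shows that $L$ is holomorphic in the interior of $\Omega$.

Near an edge, $\psi(\cdot,t)$ is an analytic function of $k$ that is nonzero for $k>0$. It therefore has finitely many zeros there. So $L$ extends continuously to the boundary of $\Omega$, apart from finitely many logarithmic singularities.

Away from these singularities, $\operatorname{Im}L=\pi\Theta$ on $\mathbb T$. On $\mathcal A$ this is the definition. Outside $\mathcal A$, both sides vanish if $|k|\ge k_0$. If $|k|<k_0$, then as $\zeta$ approaches the real axis, the decreasing function $\arg\psi$ drops by $\pi$ at each simple zero of the real limiting solution. This gives the identity there too.

For real $x$, Cauchy's theorem now yields

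$$\int_{\mathbb T}w(x-z)\Theta\,dz=\frac1\pi\operatorname{Im}\int_\Gamma w(x-\zeta)L\,d\zeta .$$

On $\Gamma$, Eqs. (4.8)–(4.10) give

$$L=ikt+\int_0^t\frac{e^{2ik(t-s)}-1}{2ik}\,v(\zeta,s)\,ds+O(\varepsilon^2TT_\zeta).$$

By (4.6), the error integrates to $O(\varepsilon^2T^{3/2})=O(\varepsilon\omega)$. The two main terms are continuous on $\Omega$ and holomorphic inside, so we return them to $\mathbb T$. They are real outside $\mathcal A$, and their imaginary parts on $\mathcal A$ give $at+\mathsf K*v$. ∎

#### 3. Spatial variation

On the bulk $\mathcal A_1=\{E\ge k_0^2\}$, Eq. (4.10) reads

$$\Theta=\frac{kt}\pi+\frac{P(z)}{2\pi k}+r,\qquad P=\int_0^tv\,ds\in\mathcal H,\qquad r=\frac{\operatorname{Im}\varrho}\pi .\tag{4.11}$$

Here $\|P\|\le\sigma$ and $|r|\lesssim\sigma/k$.

**Lemma 4.**

*(i) We have $\int_{\mathcal A_1}k^2|\partial_zr|\,dz\lesssim\omega$ and $\int_{\mathcal A_1}|\partial_z\Theta|\,dz\lesssim T$.*

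*(ii) Where $|E|<k_0^2$, we have $\Theta\lesssim\sigma T$. The total variation of $\Theta(\cdot,t)$ is $O(\sigma T)$ on each component of $\{-k_0^2<E\le0\}$ and of $\{N^{-1}\le E<k_0^2\}$.*

*Proof.* (i) Differentiating (4.8) in $z$ gives

$$\partial_t\alpha_z=\Big(2ik-\frac{v(1-\alpha)}{ik}\Big)\alpha_z+2ik'\alpha+\Big(\frac v{2ik}\Big)_z(1-\alpha)^2 .$$

We have $|k'|\lesssim1/k$, hence $|(v/k)_z|\lesssim\varepsilon k^{-3}$. Also $\int_0^T|v|/k\,ds\lesssim1$. Gronwall's inequality and (4.10) then give

$$|\partial_zr|\lesssim|k'|\int_0^T|\alpha|\,ds+\sigma k^{-3}.\tag{4.12}$$

By (4.9), the right side has integral $O(T\sigma\log N+\sigma/k_0)=O(T)$. The other two terms of (4.11) have variations $O(T)$ and $O(1)$. This proves the second bound.

For the first bound, write

$$k\alpha(t)=\frac1{2i}\int_0^te^{2ik(t-s)}v\,ds+O\Big(\frac\varepsilon{k_0}\int_0^tk|\alpha|\,ds\Big)$$

and take norms in $L^2(\mathcal A_1,|k'|dz)$. Expand $v$ in a basis of $\mathcal H$, and apply Plancherel's theorem in $k$ on each of the finitely many intervals where $k$ is monotone. The first term then has norm $O(\varepsilon T^{1/2})$. The second has norm at most $\frac12\sup_s\|k\alpha(s)\|_{L^2}$ when $C_0$ is large. Hence

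$$\sup_s\|k\alpha(s)\|_{L^2}\lesssim\varepsilon T^{1/2}.$$

Multiply (4.12) by $k^2$ and use the Cauchy–Schwarz inequality. Since $1/k$ is integrable, the result is $O(\varepsilon T^{3/2}+\sigma)=O(\omega)$.

(ii) By Lemma 1, for fixed $v$ and $z\in\mathcal A$, $\Theta$ is the mean count when $V(0)$ has the centered Cauchy law of width $k$. Outside $\mathcal A$ it is itself a count. The input is at most $k_0^2+\varepsilon\lesssim\sigma^2$, so (S2) and (S3) give $\Theta\lesssim\sigma T$.

Near an edge, $E+v(\cdot,s)$ is monotone in $z$ in the same direction as $E$. On the silent side, the initial voltage also increases with $E$, so $\Theta$ is monotone by (S2).

On the active side, the count from a fixed initial voltage increases with $k$. The Cauchy laws of widths $k<\tilde k$ are at total variation distance at most $\log(\tilde k/k)$. By (S1), exchanging these laws changes the mean count by at most that amount. Thus $\Theta+\log k$ is monotone, and the variation of $\Theta$ is $O(\sigma T+\log N)=O(\sigma T)$. ∎

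The omitted set $\{0<E<1/N\}$ has length $O(1/N)$ and contains $O(1)$ neurons. Also, $\Theta=0$ where $E\le-k_0^2$. The Riemann sum estimate for functions of bounded variation therefore gives

$$\frac1N\sum_jw_{z_j}\Theta(z_j,t)=\int_{\mathbb T}w_z\Theta(z,t)\,dz+O(T/N).\tag{4.13}$$

### D. Rounding errors

The true drive depends on all the $U_j$, so we must control the second term of (4.4) for all admissible $v$ at once.

Consider only indices with $E(z_j)\ge1/N$. Let $\mathcal B$ be the family of sequences

$$b_j=\frac{k_jt}\pi+\frac{P(z_j)}{2\pi k_j}+y,\qquad0\le t\le T,\quad P\in\mathcal H,\quad\|P\|\le1,\quad y\in\mathbb R .$$

Write $|x|_{\mathbb Z}$ for the distance from $x$ to the integers.

**Lemma 5.** *With overwhelming probability, for all $b,b'\in\mathcal B$, all intervals $\mathcal J$ of consecutive indices, and all $h\ge0$,*

$$\#\{j\in\mathcal J:|U_j+b_j|_{\mathbb Z}\le h\}\lesssim|\mathcal J|h+\log N,\tag{4.14}$$

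$$\Big\|\sum_{j\in\mathcal J}w_{z_j}[\xi_j(b_j)-\xi_j(b_j')]\Big\|\lesssim\Big(\log N\sum_{j\in\mathcal J}|b_j-b_j'|_{\mathbb Z}\Big)^{1/2}+\log N .\tag{4.15}$$

*Proof.* We may take $y,h\in[0,1]$. The variables $\xi_j(b_j)-\xi_j(b'_j)$ are independent, centered and bounded, with variance at most $|b_j-b_j'|_{\mathbb Z}$. Bernstein's inequality and a union bound give both estimates for all $\mathcal J$ and all parameters on a grid of mesh $N^{-2}$, since there are only polynomially many choices.

Moving to the nearest grid point changes each $b_j$ by $O(N^{-3/2})$. This extends (4.14) to all parameters. By (4.14), the move changes only $O(\log N)$ of the integers $\lfloor U_j+b_j\rfloor$, so (4.15) extends as well. ∎

We work on this event for the rest of the subsection. Taking $b'=0$ gives

$$\sup_{t\le T}\|\Xi(t)\|\lesssim\sqrt{\log N/N}.\tag{4.16}$$

Write $f\prec g$ if $f\lesssim g(\log N)^C$ for some fixed $C$.

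**Lemma 6.** *Let $b\in\mathcal B$ and $|\mathcal J|\le n\lesssim N$. Let $f:\mathcal J\to\mathbb R$ vanish at the first index and have total variation at most $B>0$. Then*

$$\Big\|\sum_{j\in\mathcal J}w_{z_j}[\xi_j(b_j+f_j)-\xi_j(b_j)]\Big\|\prec\sqrt{nB}+1 .$$

*Proof.* The bound is trivial if $B\ge n$, so assume $B<n$. Let $\Lambda_j\in[0,B]$ be the variation of $f$ up to index $j$. At level $l\ge0$, divide $\mathcal J$ according to the value of $\lfloor\Lambda_j/h_l\rfloor$, where $h_l=2^{1-l}B$. These partitions are nested and have at most $2^l$ intervals. On each interval, $f$ varies by at most $h_l$.

Let $f^l$ equal, on each interval of level $l$, the value of $f$ at the first index of that interval. Then $f^0=0$. On an interval of level $l$, both $f^l$ and $f^{l-1}$ are constant, and they differ by at most $h_{l-1}$. By (4.15) and the Cauchy–Schwarz inequality, replacing $f^{l-1}$ by $f^l$ changes the sum by

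$$\prec\sqrt{2^lnh_{l-1}}+2^l=2\sqrt{nB}+2^l .$$

Stop at the first $l$ with $2^l\ge\sqrt{nB}$, which takes $O(\log N)$ steps. At that level,

$$|\xi_j(b_j+f_j)-\xi_j(b_j+f^l_j)|\le h_l+\mathbf 1\{|U_j+b_j+f_j^l|_{\mathbb Z}\le h_l\}.$$

By (4.14), these terms sum to $\prec nh_l+2^l\lesssim\sqrt{nB}+1$. ∎

**Lemma 7.** *For all admissible $v$ and $t\le T$,*

$$\Big\|\frac1N\sum_{z_j\in\mathcal A}w_{z_j}\xi_j\big(\Theta(z_j,t)\big)-\Xi(t)\Big\|\prec\sqrt{\omega/N}.$$

*Proof.* Divide $\mathcal A_1$ into $O(\log N)$ intervals on which $\kappa\le k<2\kappa$, where $\kappa=2^mk_0$. Each contains $n\lesssim N\kappa^2$ neurons, and by Lemma 4 the variation of $r$ on it is $O(\omega/\kappa^2)$.

Let $b$ be given by (4.11), with $r$ frozen at its value at the first index. By Lemma 6, replacing $\Theta(z_j,t)$ by $b_j$ changes the unnormalized sum by $\prec\sqrt{N\omega}$. Moreover, $|b_j-k_jt/\pi|\lesssim\sigma/\kappa$. By (4.15), replacing $b_j$ by $k_jt/\pi$ costs $\prec\sqrt{N\kappa\sigma}+1\lesssim\sqrt{N\omega}$.

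A component of $\{N^{-1}\le E<k_0^2\}$ contains $n\lesssim N\sigma^2$ neurons, and $\Theta-kt/\pi$ has variation $O(\sigma T)$ on it. By Lemma 6, freezing this difference at the first index costs

$$\prec\sqrt{N\sigma^3T}=\sqrt{N\sigma\omega^2}\le\sqrt{N\omega}.$$

By (4.15), removing the resulting constant costs $\prec\sqrt N\sigma\le\sqrt{N\omega}$. The $O(1)$ remaining neurons contribute $O(1)$. Dividing by $N$ finishes the proof. ∎

*Proof of Theorem 1.* Lemmas 1, 3 and 7 and Eq. (4.13) show that, for every admissible drive $v$,

$$\frac1N\sum_jw_{z_j}n_j(t)=at+(\mathsf K*v)(t)+\Xi(t)+R(t),\qquad\|R(t)\|\prec N^{-1/2-3\delta/4}.\tag{4.17}$$

Now take $v=u-a$. Let $t_*$ be the infimum of the times $t\le T$ with $\|v(t)\|>\varepsilon$, or $t_*=T$ if there are none. The drive $v\mathbf 1_{[0,t_*)}$ is admissible, and it produces the true counts on the closed interval $[0,t_*]$.

Integrate (2.2) and insert (4.17). On $[0,t_*]$, this shows that $v$ solves (4.2) with $F=\Xi+R$. By Lemma 2 and (4.16),

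$$\|v-v^{\rm lin}\|\prec N^{-1/2-3\delta/4},\qquad\|v\|\lesssim\sqrt{\log N/N}$$

on that interval. In particular, $\|v(t_*)\|<\varepsilon$ for large $N$. By right continuity, $\|v\|$ never exceeds $\varepsilon$ on $[0,T]$, and both claims follow. ∎

### E. Covariance functions

#### 1. Drive covariance

Let $\xi(y)=\lfloor U+y\rfloor-y$ for a single uniform variable $U$. Put $f_z(t)=w_z\,\xi(k(z)t/\pi)$ and $g_z=\beta f_z+G*f_z$, and define

$$\mathcal C(x,t;x',t')=\int_{\mathcal A}\mathbb E\,[g_z(x,t)\,g_z(x',t')]\,dz .$$

This is the covariance of the linear response to the free spike trains, the quantity that the tree level expansion of [8] is designed to compute. By Lemma 2 it is bounded for all times.

**Theorem 2.** *Assume (A1) and (A2). Uniformly in $x,x'\in\mathbb T$ and $t,t'\le T$,*

$$N\operatorname{Cov}\big(u(x,t),u(x',t')\big)=\mathcal C(x,t;x',t')+O(N^{-\delta/2}).$$

*At any fixed number of such points and times, which may depend on $N$, the law of $\sqrt N(u-a)$ is asymptotically centered Gaussian with covariance $\mathcal C$. As $t\to\infty$ with $s$ fixed, $\mathcal C(x,t;x',t+s)$ tends to*

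$$\frac1{12}\int_{\mathcal A}(\Pi w_z)(x)(\Pi w_z)(x')\,dz+\sum_{m\ne0}\int_{\mathcal A}\frac{e^{2imks}}{4\pi^2m^2}\,\overline{(H(2imk)w_z)(x)}\,(H(2imk)w_z)(x')\,dz .\tag{4.18}$$

*Proof.* Theorem 1, with (2.3) on the exceptional event, gives $\mathbb E\|u-a-v^{\rm lin}\|^2\lesssim N^{-1-\delta}$. It therefore suffices to study $v^{\rm lin}=N^{-1}\sum_{z_j\in\mathcal A}g_{z_j}$, whose terms are independent, centered and uniformly bounded.

With braces denoting fractional parts,

$$\mathbb E\,\xi(y)\xi(y')=\min(\{y\},\{y'\})-\{y\}\{y'\}.\tag{4.19}$$

This function is Lipschitz. Hence the integrand of $\mathcal C$ has variation $O(T)$ in $z$, and its Riemann sum has error $O(T/N)$. This proves the covariance estimate, and Lindeberg's theorem gives the Gaussian limit.

The Fourier series of $\xi$ and Lemma 2 give, in $L^2(dU)$ and uniformly in $z$,

$$g_z(t)=\sum_{m\neq0}\frac{e^{2\pi imU}}{2\pi im}\big[e^{2imkt}H(2imk)-\Pi\big]w_z+O(t^{-1/2}).$$

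Apply Parseval's identity and integrate over $z$. The image of $dz$ under $k$ is absolutely continuous, so the cross terms between $H(2imk)$ and $\Pi$ tend to zero by the Riemann–Lebesgue lemma. Since $\sum_{m\ne0}(2\pi m)^{-2}=1/12$, we obtain (4.18). ∎

#### 2. Bump position

Under (A3), define

$$\gamma=\frac1{2\pi\beta}\int_{\mathcal A}\frac{a'^2}k\,dz+\frac14\sum_{\text{edges }e}|a'(e)|,\tag{4.20}$$

$$X=-\frac1{\gamma N}\sum_{z_j\in\mathcal A}a'(z_j)\big(U_j-\tfrac12\big),\qquad\varsigma^2=\frac1{12\gamma^2}\int_{\mathcal A}a'^2\,dz .$$

**Theorem 3.** *Assume (A1)–(A3). Then $\sup_{t\le T}\mathbb E\|u(t)-a\|^2\lesssim1/N$. With overwhelming probability, for every window $[t,t+\tau]\subset[0,T]$ with $\tau\ge1$,*

$$\Big\|\frac1\tau\int_t^{t+\tau}u(\cdot,s)\,ds-a(\cdot-X)\Big\|\lesssim N^{-1/2}\big(\tau^{-1/2}\log N+N^{-\delta/2}\big).\tag{4.21}$$

*Moreover, $\sqrt NX$ converges in law to $\varsigma Z$, where $Z$ is standard normal.*

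The same $X$ serves for all windows, and it is determined by the initial phases. By contrast, a diffusion constant of order $1/N$ would give a mean square displacement of order $T/N$.

*Proof.* The moment bound is contained in the proof of Theorem 2. The limit of $\sqrt NX$ follows from Lindeberg's theorem.

We next compute $\Pi$. Let $\ell(f)=\int_{\mathcal A}a'f/(2\pi k)\,dz$. Since $w$ is even and $K(0)a'=a'$, we have $\ell(w_z)=a'(z)$, and hence $\ell\circ D(0)=0$. For $\lambda>0$,

$$\frac{\ell(D(\lambda)a')}\lambda=\frac{\ell(a')}\beta+\int_{\mathcal A}\frac{a'^2}{2\pi k}\frac\lambda{\lambda^2+4k^2}\,dz .$$

As $\lambda\downarrow0$, the last integral concentrates at the edges. Using $|a'|\,dz=2k\,|dk|$ and $\int_0^\infty\lambda(\lambda^2+4k^2)^{-1}dk=\pi/4$, we find $\ell(D'(0)a')=\gamma$.

Expanding $DH=\lambda$ at the origin gives

$$D(0)\Pi=0,\qquad D'(0)\Pi+D(0)H'(0)=1 .$$

By (A3), the first identity places the range of $\Pi$ in the span of $a'$. Applying $\ell$ to the second gives $\Pi f=\ell(f)a'/\gamma$.

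Now split

$$\xi_j(y)=\big(U_j-\tfrac12\big)-\big(\{U_j+y\}-\tfrac12\big),$$

and correspondingly $\Xi=\Xi^{\rm s}+\Xi^{\rm o}(t)$. Then $\Pi\Xi^{\rm s}=-Xa'$. By Hoeffding's inequality, $\|\Xi^{\rm s}\|+|X|\lesssim\varepsilon$ with overwhelming probability. By Lemma 2, the response to $\Xi^{\rm s}$ is $-Xa'+O(\varepsilon(1+t)^{-1/2})$.

The integral of $\{U_j+k_js/\pi\}-\frac12$ over $s\in[0,t]$ is centered and is $O(\min(T,1/k_j))$. Since the edges are simple,

$$\sum_{z_j\in\mathcal A}\min(T^2,k_j^{-2})\lesssim T^2+N\log N\lesssim N\log N .$$

Hoeffding's inequality on a time grid of mesh $1/N$ gives $\sup_{t\le T}\|\int_0^t\Xi^{\rm o}ds\|\lesssim\varepsilon$ with overwhelming probability. Integration commutes with convolution, so the response to $\Xi^{\rm o}$ has window averages $O(\varepsilon/\tau)$.

Theorem 1 and $a(\cdot-X)=a-Xa'+O(\varepsilon^2)$ now give (4.21). ∎

For the bump (3.4) the constants are explicit:

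$$\gamma=\pi A\Big(1+\frac{4\pi A}{\beta J}\Big),\qquad\varsigma^2=\frac1{12}\Big(1+\frac{4\pi A}{\beta J}\Big)^{-2}.$$

#### 3. Rates at the edge

**Theorem 4.** *Assume (A1)–(A3). With overwhelming probability, for all $t\le T$ and all $z_j$ within distance $\varepsilon$ of an edge,*

$$\Big|n_j(t)-\frac t\pi\sqrt{E(z_j-X)_+}\Big|\le1+Ct\,N^{-1/4-\delta/4}.\tag{4.22}$$

*In particular, let $t_N\le T$ with $t_N/N^{1/4}\to\infty$. If $e$ is an edge and $j=j(N)$ satisfies $\sqrt N(z_j-e)\to y$, then*

$$N^{1/4}\,\frac{n_j(t_N)}{t_N}\longrightarrow\frac1\pi\sqrt{\big[a'(e)(y-\varsigma Z)\big]_+}\tag{4.23}$$

*in law and with all moments. The convergence is joint for finitely many neurons, at the same or different edges, with one common $Z$.*

*Proof.* Write the input as $E_*+\varphi(t)$, where $E_*=E(z_j-X)$ and $\varphi(t)=u(z_j,t)-a(z_j-X)$. Both are $O(\varepsilon)$.

Divide $[0,T]$ into windows with lengths between $N^{1/8}$ and $2N^{1/8}$. Let $\bar\varphi$ be the step function of window averages, and let $Q(t)=\int_0^t(\varphi-\bar\varphi)\,ds$. By (4.21), and because $Q$ vanishes at the ends of each window,

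$$|\bar\varphi|\lesssim N^{-1/2-\delta/2},\qquad|Q|\lesssim N^{-3/8}\log N .$$

The variable $W=V_j-Q$ has the same spikes as $V_j$ and satisfies

$$\dot W=(W+Q)^2+E_*+\bar\varphi .$$

With $h=N^{-1/8}$, we have $|(W+Q)^2-W^2|\le hW^2+2Q^2/h$. Hence, for some $d\lesssim N^{-1/2-\delta/2}$,

$$(1-h)W^2+E_*-d\le\dot W\le(1+h)W^2+E_*+d .$$

Compare these equations in the angle $2\arctan W$ and apply (S3). The count lies, up to one spike, between the two numbers $t\sqrt{(1\pm h)(E_*\pm d)_+}/\pi$. Each differs from $t\sqrt{(E_*)_+}/\pi$ by $O(t\sqrt d+th\sqrt\varepsilon)$. This proves (4.22).

Taylor expansion of $E$ at $e$ and Theorem 3 give (4.23). The moments converge because $\sqrt NX$ has uniformly bounded moments and (2.3) controls the exceptional event. ∎

The variance of an edge neuron's rate is thus of order $N^{-1/2}$. With $x=\operatorname{sign}(a'(e))\,y/\varsigma$, its mean rate is asymptotic to

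$$N^{-1/4}\frac{\sqrt{\varsigma|a'(e)|}}\pi\,\Phi(x),\qquad\Phi(x)=\frac1{\sqrt{2\pi}}\int_0^\infty\sqrt s\,e^{-(s-x)^2/2}\,ds .\tag{4.24}$$

## V. DISCUSSION

For stable bumps with trigonometric polynomial coupling, and over times up to $N^{1/3-\delta}$, these results answer the question about the edge raised in [8]. The drive covariance needs no renormalization at leading order. The neurons near threshold respond nonlinearly, but their combined output can be computed on a contour that avoids the threshold.

Their individual rates do require a nonperturbative description. Deep inside the active region,

$$\Phi(x)=\sqrt x\,\Big(1-\frac1{8x^2}+\cdots\Big).$$

This is a series in $1/[N(z-e)^2]$, whose corrections diverge at the edge. The function (4.24) stays finite there and extends to the silent side.

The absence of diffusion comes from Lemma 1. The count of a deterministic neuron never differs from its integrated rate by more than one. Its error has the covariance (4.19) of a periodic Brownian bridge, whereas a Poisson count has that of a Brownian motion. The translation mode accumulates this error and so receives only a bounded displacement. Equation (4.20) also shows that each edge resists the displacement by an amount independent of the synaptic time constant.

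We do not claim that the exponent $1/3$ is optimal, and we do not determine the motion of the bump at later times. The numerical results of [11] for other oscillator systems suggest a diffusion constant near $N^{-2}$, which remains open. The proof uses regularly spaced neurons and trigonometric polynomial coupling. In particular, it does not cover the exponential kernel in the edge simulations of [8].

## APPENDIX: WEAK GLOBAL INHIBITION

Take a bump of the cosine model from Section III with small $|I|$, and let $\bar R=\pi^{-1}\int_{\mathcal A}k\,dz$. Replace $w$ by $J\cos2\pi z-J_0$, replace $I$ by $I+J_0\bar R$, and replace $a$ by $a-J_0\bar R$. This gives a stationary state with the same $E$. We show that (A2) and (A3) hold for small $J_0>0$.

The odd block of $D$ is unchanged. For the even block, put

$$p=1+\frac\lambda\beta,\qquad\chi_n=\frac1\pi\int_{\mathcal A}\frac{2k\cos^n(2\pi z)}{\lambda^2+4k^2}\,dz,\qquad\Delta=p-J\chi_2 .$$

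In the basis $(1,\cos2\pi z)$,

$$D_{\rm even}=\begin{pmatrix}p+J_0\chi_0&J_0\chi_1\\-J\chi_1&\Delta\end{pmatrix},\qquad\det D_{\rm even}=p\Delta+J_0\big[p\chi_0+J(\chi_1^2-\chi_0\chi_2)\big].$$

The proof of Proposition 1 gives $|\Delta|\ge|\lambda|/\beta$ on $\operatorname{Re}\lambda>0$. Also, $\Delta$ is continuous and nonzero at the origin. Hence $|\Delta|\gtrsim|p|\ge1$, and so $|\chi_2|\lesssim|\Delta|$.

The numerators of $\chi_0-\chi_2$ and $\chi_1-\chi_2$ vanish at $z=0$, the only critical point in $\mathcal A$. The continuation argument leading to (4.7), which does not use (A2), then shows that both differences are bounded on $\operatorname{Re}\lambda>0$.

Thus all entries of $D_{\rm even}$ are $O(|\Delta|)$, and its determinant is $p\Delta\,(1+O(J_0))$. For small $J_0$, its inverse is $O(1/|p|)$ on the right half plane and exists at the origin. This proves (A2) and (A3).
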